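# Limits of Tail Estimation Using Artificial Neural Networks and Extreme Value Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the returns model $S_t=m(Z_{t-1})+\sigma(Z_{t-1})\varepsilon_t$, one can fit $m$ and $\sigma$ by neural networks and estimate the innovation tail from the residuals. We determine what mean square approximability by networks guarantees for the second step. Without an approximation rate, no estimator of the shape parameter is consistent over all models with Pareto-type innovations and $ES_t^4<\infty$. Now assume moment bounds, symmetric innovations with tail index above 4 and second order exponent $\rho$, and $L^2$ approximation of $m$ and $\log\sigma$ at rate $q^{-s}$ by $q$ neurons with polynomially bounded weights. Over arbitrary absolutely continuous covariate laws, and for large enough class constants, the minimax rate is then

$$n^{-\min\left\{\frac{\rho}{2\rho+1},\ \frac{2s}{2s+1}\cdot\frac{\rho}{\rho+1}\right\}}$$

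up to logarithms. The rate for observed innovations is attainable if $s>(\rho+1)/(2\rho)$ and unattainable if $s<(\rho+1)/(2\rho)$.

## Introduction

Since McNeil and Frey [2000], conditional Value-at-Risk has often been estimated in two steps. The returns are standardized by a fitted mean and volatility, and Extreme Value Theory is applied to the residuals. Diagne [2002] carries out the first step with neural networks. His Theorem 1.4.2.1 gives mean square consistency for targets in the $L^2$ closure of the networks, and his Section 1.4.3 adds the condition $ES_t^4<\infty$ for the volatility. His Section 1.5.3 then treats the residuals as independent innovations and takes the properties of the estimated shape parameter $\psi$ from Smith [1987].

That transfer is not proved, and the tail condition of the consistency theorem excludes Pareto innovations. We ask how much of it could be achieved by any estimator.

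If the innovations are observed, the estimator of Hill [1975] is consistent for all Pareto-type tails (Mason [1982]). With second order exponent $\rho$, the optimal rate is $n^{-\rho/(2\rho+1)}$ (Hall [1982], Hall and Welsh [1984]). For residuals, the closest results are those of Martins-Filho, Yao and Torero [2018] and of Girard, Stupfler and Usseglio-Carleve [2021]. They are limit theorems that rest on uniform control of the fitting error. Guarantees for networks fitted to time series are usually stated in mean square (see Brown [2024], or Deng, Shen and Chan [2026] for volatility). We know of no earlier lower bound for $\psi$ that accounts for the first step.

The first chapter gives two such bounds. Theorem 1.2.1 shows that membership in the $L^2$ closure permits no consistent estimator. Theorem 1.5.1 gives the lower bound of the abstract, on the class of Definition 1.1.2. It holds even for independent covariates and $m=0$, and it carries over to extreme Value-at-Risk. The second chapter attains this bound up to logarithms, with unknown $m$ and no mixing assumption.

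The critical exponent $(\rho+1)/(2\rho)$ always exceeds $1/2$. So the approximation rate $q^{-1/2}$ of Barron [1993], taken only as a mean square hypothesis, is never enough. For example, take $\rho=2/5$, the value for the Student law with five degrees of freedom, and $s=1/2$. The minimax exponent falls from $2/9$ to $1/7$, although the fitting error has the better exponent $1/4$. The cause is rare bursts of volatility, which a mean square bound allows and a uniform bound excludes.

Hiding a rough function in the noise is a known device for fixed designs (Wang, Brown, Cai and Levine [2008]). For regular random designs, close pairs of covariates partly defeat it (Shen, Gao, Witten and Han [2020]). Our main new step is a self-similar hierarchy of bursts in which close pairs do not separate the hypotheses. It combines a Hall–Welsh pair of laws with Poisson moment matching in the manner of Wu and Yang [2019].

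## Frequently Used Notation

| Symbol | Meaning |
|---|---|
| $a$, $\psi=1/a$ | Tail index and shape parameter of the innovations |
| $\mu$ | Law of the covariate $Z_t\in\mathbb R^r$ |
| $\log_+x$ | $\max(\log x,0)$ |
| $\lVert\Gamma\rVert$ | Total variation norm of a signed measure |
| $c,C$ | Positive constants depending only on the class parameters (in Chapter 1, not on $B$) |
| $x\asymp y$ | $cy\le x\le Cy$ |

# Chapter 1. Lower Bounds for the Shape Parameter

## 1.1 The Returns Model

Let

$$S_t=m(Z_{t-1})+\sigma(Z_{t-1})\,\varepsilon_t .\tag{1.1}$$

The variables $Z_t$ and $\varepsilon_t$ are adapted to a filtration $(\mathcal F_t)$, and $\varepsilon_t$ is independent of $\mathcal F_{t-1}$. Each $Z_t$ has law $\mu$ and may contain past returns. Each $\varepsilon_t$ has law $F$, with mean 0 and variance 1. If $P(|\varepsilon|>x)\sim Ax^{-a}$, we call $F$ Pareto-type and put $\psi=1/a$. An estimator is any function, possibly randomized, of $(S_t,Z_{t-1})_{t\le n}$.

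Moving a constant factor from $\varepsilon$ to $\sigma$ changes neither the data nor $\psi$. In examples we therefore standardize the variance last.

### 1.1.1 Definition: Network Output Functions

$ANN(q,\Delta)$ is the set of functions

$$\beta_0+\sum_{j=1}^q\beta_j\tanh(\gamma_{j0}+\gamma_j^Tz),\qquad \sum_j|\beta_j|\le\Delta,\quad \sum_{j,i}|\gamma_{ji}|\le q\Delta .$$

### 1.1.2 Definition: The Class $\mathcal M(s,\rho,B)$

Fix $r\ge1$, $4<a_1<a_2$, $s,\rho>0$ and $B\ge1$. The class consists of the models (1.1) with the following properties.

**A1.** $F$ is symmetric and $P(|\varepsilon|\le1/B)\le1/4$. For some $a\in[a_1,a_2]$ and $A\in[1/B,B]$,

$$\left|\frac{P(|\varepsilon|>x)}{Ax^{-a}}-1\right|\le Bx^{-a\rho},\qquad x\ge1.$$

**A2.** $\mu$ is absolutely continuous and $\int(|z|^2+m^4+\sigma^4+\sigma^{-2})\,d\mu\le B$.

**A3.** For every $q\ge1$ there are $f,g\in ANN(q,Bq^B)$ with

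$$\|(m-f)/\sigma\|_{L^2(\mu)}+\|\log\sigma-g\|_{L^2(\mu)}\le Bq^{-s}.$$

## 1.2 Inconsistency Without an Approximation Rate

In this section $m=0$, and the $Z_t$ are independent, uniform on $[0,1]$ and independent of the innovations. Networks approximate step functions, so their closure is all of $L^2(\mu)$. The following diagonal argument is in the spirit of Antos, Devroye and Györfi [1999].

### 1.2.1 Theorem: No Consistent Estimator

Let $a>4$. Suppose that $\hat\psi_n\to1/a$ in probability whenever $\sigma$ is a step function and the innovations are symmetric and Pareto-type with index $a$. Let $F$ be any symmetric law with variance 1 and finite $a$-th absolute moment.

Then there is a function $\sigma\ge1$ with $\int\sigma^4d\mu\le2$ such that, under $(\sigma,F)$, $\hat\psi_n\to1/a$ in probability along a subsequence.

Taking $F$ to be a standardized Student law with more than $a$ degrees of freedom, we see that no estimator is consistent for all models with Pareto-type innovations and $ES_t^4<\infty$.

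**Proof:** Start with $\sigma_1=1$ and $n_0=1$. Suppose that a step function $\sigma_k\ge1$ and an integer $n_{k-1}$ are given. Let $W\ge1$ satisfy $P(W>x)=p_kx^{-a}$ for $x\ge1$, where $p_k>0$ is so small that

$$p_k\le2^{-k}/n_{k-1},\qquad E(W^4-1)\,\sup\sigma_k^4\le2^{-k-2}.$$

For $\varepsilon\sim F$ independent of $W$,

$$P(W|\varepsilon|>x)=P(|\varepsilon|>x)+p_kx^{-a}E\big[|\varepsilon|^a;|\varepsilon|\le x\big]\sim p_kE|\varepsilon|^a\,x^{-a}.$$

So the hypothesis applies to volatility $\sigma_k$ with innovations $W\varepsilon$. Choose $n_k>n_{k-1}$ such that $E_k=\{|\hat\psi_{n_k}-1/a|>1/k\}$ has probability at most $2^{-k}$ in that model.

Divide $[0,1]$ into $2^kn_k^2$ equal intervals, and let the values of a random step function $w$ on them be independent copies of $W$. Two of the $n_k$ covariates share an interval with probability at most $2^{-k}$. Otherwise the values $w(Z_{t-1})$ are independent copies of $W$, given the covariates. Hence the probability of $E_k$ under $(\sigma_kw,F)$, averaged over $w$, is at most $2^{1-k}$.

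Three applications of Markov's inequality give a realization $w$ with

$$P_{(\sigma_kw,F)}(E_k)\le2^{3-k},\qquad\int\sigma_k^4(w^4-1)\,d\mu\le2^{-k},\qquad\mu(w\ne1)\le4p_k.$$

Put $\sigma_{k+1}=\sigma_kw$ and $\sigma=\lim\sigma_k$. Monotone convergence gives $\int\sigma^4d\mu\le2$. Also $\mu(\sigma\ne\sigma_{k+1})\le2^{2-k}/n_k$. Therefore $P_{(\sigma,F)}(E_k)\le2^{3-k}+2^{2-k}\to0$. ♦

## 1.3 Two Auxiliary Results

For the rest of the chapter let $a=a_1$. For small $\delta>0$ put

$$x_0=\delta^{-1/(a\rho)},\qquad \pi=\frac{\delta x_0^{-a}}{a+\delta}\asymp\delta^{1+1/\rho}.\tag{1.2}$$

Let $F_1$ be the symmetric law with $P(|\varepsilon|>x)=x^{-a}$ for $x\ge1$. Define $F_0$ by

$$\frac{dF_0}{dF_1}(x)=\frac{\min\{1,(x_0/|x|)^\delta\}}{1-\pi}.$$

Let $V$ satisfy $P(V>v)=(x_0/v)^{a+\delta}$ for $v\ge x_0$.

### 1.3.1 Lemma

a) $F_0$ is a probability law, and for $\varepsilon\sim F_1$ independent of $V$,

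$$F_1=(1-\pi)F_0+\pi\,\mathrm{Law}(V\varepsilon).\tag{1.3}$$

b) For small $\delta$ and $B\ge C$, the standardized versions of $F_1$ and $F_0$ satisfy A1, with indices $a$ and $a+\delta$.

c) $\chi^2(F_0,F_1)\le C\delta^{2+1/\rho}$.

**Proof:** a) The variable $\log(|V\varepsilon|/x_0)$ is a sum of independent exponential variables with rates $a$ and $a+\delta$. Its density at $y>0$, multiplied by $\pi$, is

$$ax_0^{-a}e^{-ay}(1-e^{-\delta y}).$$

This is also the density of $F_1-(1-\pi)F_0$ in the variable $y=\log(|x|/x_0)$. Both measures are symmetric and vanish on $|x|\le x_0$.

b) For $x\ge x_0$, the tail of $|\varepsilon|$ under $F_0$ is exactly $Ax^{-a-\delta}$, where

$$A=\frac{a\,x_0^\delta}{(a+\delta)(1-\pi)}\to1\qquad(\delta\to0).\tag{1.4}$$

For $1\le x\le x_0$ it is $(x^{-a}-\pi)/(1-\pi)$. Its ratio to $Ax^{-a-\delta}$ is $(1+\delta/a)(x/x_0)^\delta(1-\pi x^a)$. This differs from 1 by at most

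$$C\delta\big(1+\log(x_0/x)\big)\le C\delta(x_0/x)^{a\rho}\le Cx^{-(a+\delta)\rho},$$

since $x_0^\delta\to1$. Both laws are carried by $|x|\ge1$ and have standard deviation in $[1,2]$. Standardization therefore only changes constants.

c) The divergence is the variance of $dF_0/dF_1$ under $F_1$. It is at most $(1-\pi)^{-2}\delta^2E_{F_1}\log_+^2(|\varepsilon|/x_0)\le C\delta^2x_0^{-a}$. ♦

For a measure $\nu$ on $(0,1]$, write $p_j(\nu)=\int e^{-\lambda}\lambda^j/j!\;\nu(d\lambda)$.

### 1.3.2 Lemma

For each integer $L\ge2$ there are finite measures $\nu_0,\nu_1$ on $[L^{-2},1]$ with $\int\lambda\,d\nu_i\le e^3$ and

$$\sum_{j\ge1}\big|p_j(\nu_0)-p_j(\nu_1)-1_{\{j=1\}}\big|\le e^2/L!\,.\tag{1.5}$$

**Proof:** By the extremal property of Chebyshev polynomials, every polynomial $P$ of degree less than $L$ satisfies

$$|P(0)|\le\Big(\frac{L+1}{L-1}\Big)^{L-1}\max_{[L^{-2},1]}|P|\le e^2\max_{[L^{-2},1]}|P|.$$

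The Hahn–Banach and Riesz theorems give a signed measure $\omega$ on $[L^{-2},1]$ with $\|\omega\|\le e^2$ and $\int P\,d\omega=P(0)$ for these polynomials. Take $d\nu_0=\lambda^{-1}e^\lambda d\omega^+$ and $d\nu_1=\lambda^{-1}e^\lambda d\omega^-$. Then

$$p_j(\nu_0)-p_j(\nu_1)=\frac1{j!}\int\lambda^{j-1}d\omega .$$

This equals $1_{\{j=1\}}$ for $j\le L$ and has absolute value at most $e^2/j!$ for $j>L$. ♦

## 1.4 A Random Hierarchy of Volatility Bursts

Identity (1.3) suggests disguising $F_0$ as $F_1$ by bursts of height $V$ and total mass $\pi$. To keep A3, we can afford only about $n\pi$ bursts, so many are visited more than once. Repeated visits could reveal the total mass of the bursts. They could also reveal ratios of uncontaminated innovations. Lemma 1.3.2 deals with the first difficulty. Placing bursts inside bursts deals with the second.

Put $L=\lceil\log n\rceil$, $J=n^3$ and

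$$\delta=\delta_n:=\big(n^{-2s/(2s+1)}/\log^2n\big)^{\rho/(\rho+1)},\qquad\text{so that}\quad \pi L^2\asymp n^{-2s/(2s+1)}.\tag{1.6}$$

We take $r=1$. For larger $r$, add independent uniform coordinates.

An *elementary map* of $[0,1)\times\mathbb R$ is the random map

$$(z,y)\mapsto\big((D+z)/J,\ Vy\big),$$

where the digit $D$ is uniform on $\{0,\dots,J-1\}$ and independent of $V$. A *map of depth $h$* is a composition of $h$ independent elementary maps.

### 1.4.1 Definition: The Two Random Trees

Put $w_{0,1}=\pi$, $w_{0,h}=0$ for $h\ge2$, and $w_{1,h}=\pi^h$ for $h\ge1$. For $i\in\{0,1\}$ let

$$\kappa_i=\sum_hw_{i,h},\qquad\alpha_i=1-\kappa_i\int(1-e^{-\lambda})\,d\nu_i=1-O(\pi).$$

Tree $i$ has a root of size $2n$. The children of a node of size $\lambda$ form a Poisson process. Children of size in $d\lambda'$, each attached by an independent map of depth $h$, occur with intensity $\lambda w_{i,h}\nu_i(d\lambda')$. Different nodes reproduce independently. The nodes other than the root are called *bursts*.

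Let $\lambda_b$ be the size of node $b$. Composing the maps on the path from $b$ to the root gives a map $T_b$, whose depth we call the depth of $b$. It sends $[0,1)$ affinely onto a $J$-adic interval $I_b$ and multiplies $y$ by a factor $V_b\ge1$. At the root, $I_b=[0,1)$ and $V_b=1$.

Sum over the ways of writing $h$ as an ordered sum of depths, and use $1+e^3<22$. For both trees this gives

$$E\sum_{b\text{ of depth }h}\lambda_b\le2n(22\pi)^h.\tag{1.7}$$

All sizes are at least $L^{-2}$, so for large $n$ the trees are almost surely finite. With $\bar\lambda_b=\lambda_b/\sum_{b'}\lambda_{b'}$, define the random probability law

$$M_i=\sum_b\bar\lambda_b\;\mathrm{Unif}(I_b)\otimes\mathrm{Law}(V_b\varepsilon),\qquad\varepsilon\sim F_i .$$

### 1.4.2 Lemma: The Two Trees Cannot Be Distinguished

Draw tree $i$, and then $n+1$ independent points from $M_i$. The total variation distance between the laws of the points for $i=0$ and $i=1$ tends to 0.

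**Proof:**

*First step: a cluster equation.* Given the tree, let each node $b$ emit a Poisson number, with mean $\alpha_i\lambda_b$, of independent points with law $\mathrm{Unif}[0,1)\otimes F_i$. Move these points by $T_b$. The resulting configuration $\Xi_i$ is conditionally a Poisson process with intensity proportional to $M_i$.

We work with finite signed measures on nonempty finite configurations. Let $*$ be the convolution induced by superposition. Let $\mathcal T$ apply one elementary map to all points of a configuration and average over that map. Thus $\|\mathcal T\Gamma\|\le\|\Gamma\|$. Put

$$\mathcal K_0=\pi\mathcal T,\qquad\mathcal K_1=\sum_{h\ge1}\pi^h\mathcal T^h=(I-\pi\mathcal T)^{-1}\pi\mathcal T .$$

Let $P_i$ be the law of a single point from $\mathrm{Unif}[0,1)\otimes F_i$. If $z$ is uniform, so is $(D+z)/J$. Hence (1.3) becomes

$$(I-\pi\mathcal T)P_1=(1-\pi)P_0.\tag{1.8}$$

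Consider a node of size $\lambda$ in its own coordinates. Regard each of its own points as a cluster. Regard the entire output of a child and that child's descendants, if nonempty, as a cluster too. By Poisson marking and thinning, these clusters form a Poisson process with intensity $\lambda\Gamma_i$, where the finite measure $\Gamma_i$ does not depend on $\lambda$. The same description applies to each child. So, with $x=\|\Gamma_i\|$,

$$\Gamma_i=\alpha_iP_i+\mathcal K_i\int e^{-\lambda x}\sum_{j\ge1}\frac{\lambda^j}{j!}\Gamma_i^{*j}\,\nu_i(d\lambda).$$

Taking total masses gives $x=\alpha_i+\kappa_i\int(1-e^{-\lambda x})\,d\nu_i$. The right side is a contraction on $[0,\infty)$ with fixed point 1. Thus $\Gamma_i$ is a probability law, and

$$\Gamma_i=\alpha_iP_i+\mathcal K_i\Phi_i(\Gamma_i),\qquad\Phi_i(\Gamma):=\sum_{j\ge1}p_j(\nu_i)\Gamma^{*j}.\tag{1.9}$$

*Second step: comparison.* All remainders here are in total variation norm. By (1.5),

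$$\Phi_0(\Gamma_0)=\Gamma_0+\Phi_1(\Gamma_0)+O(1/L!).$$

Inserting this in (1.9) yields

$$(I-\pi\mathcal T)\Gamma_0=\alpha_0P_0+\pi\mathcal T\Phi_1(\Gamma_0)+O(1/L!).$$

Invert $I-\pi\mathcal T$ and use (1.8):

$$\Gamma_0=\frac{\alpha_0}{1-\pi}P_1+\mathcal K_1\Phi_1(\Gamma_0)+O(1/L!).$$

Comparison of total masses shows that $\alpha_0/(1-\pi)=\alpha_1+O(1/L!)$. So $\Gamma_0$ solves the equation for $\Gamma_1$ up to $O(1/L!)$. We have $\|\Gamma_0^{*j}-\Gamma_1^{*j}\|\le j\|\Gamma_0-\Gamma_1\|$ and $\sum_jjp_j(\nu_1)\le e^3$. Therefore

$$\|\Gamma_0-\Gamma_1\|\le\kappa_1e^3\|\Gamma_0-\Gamma_1\|+C/L!,$$

and hence $\|\Gamma_0-\Gamma_1\|\le C/L!$.

*Final step.* Unconditionally, $\Xi_i$ is a superposition of a Poisson number, with mean $2n$, of independent $\Gamma_i$-clusters. The distance between the laws of $\Xi_0$ and $\Xi_1$ is thus at most $Cn/L!\to0$.

Order the points of $\Xi_i$ at random and keep the first $n+1$. The root alone supplies that many points with probability tending to 1. Given the tree and the number of points, those kept are independent with law $M_i$. ♦

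### 1.4.3 Lemma: The Trees Give Models in the Class

Let $B$ and $n$ be large enough. With probability at least $0.99$, tree $i$ determines a model in $\mathcal M(s,\rho,B)$ with $m=0$, independent covariates and standardized $F_i$ innovations, such that, uniformly over these trees:

a) the law of $n+1$ pairs $(Z_{t-1},S_t)$ is within $o(1)$ of $M_i^{\otimes(n+1)}$ in total variation;

b) before standardization, $\mu(\sigma\ne1)=o(1)$.

**Proof:** Let $N$ be the number of bursts. Put $Q=C_1n\pi L^2\asymp n^{1/(2s+1)}$ with a large constant $C_1$, and $h_0=\lceil(2s+1)/(2s)\rceil$. We claim that with probability at least $0.99$,

$$2N\le Q,\qquad\sum_{\text{bursts}}\lambda_b\log^2V_b\le Q,\qquad\sum_{\text{bursts}}\lambda_bV_b^4\le n,\tag{1.10}$$

all depths are at most $h_0$, and the intervals $I_b$ are distinct.

Given all sizes and depths, a factor $V_b$ at depth $h$ is a product of $h$ independent copies of $V$. Thus $E\log^2V_b\le Ch^2L^2$. Also $\pi EV^4\le C\delta x_0^{4-a}\to0$. Now (1.10) follows from (1.7), $\lambda_b\ge L^{-2}$ and Markov's inequality. The expected number of nodes deeper than $h_0$ is at most $CnL^2(22\pi)^{h_0+1}\to0$.

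Two nodes can have the same interval only if neither descends from the other and their first digits after the last common ancestor agree. This has probability at most $1/J$ per pair. On $N\le n$, the total probability is at most $n^2/J\to0$. The claim follows.

On this event define

$$\mu=\sum_b\bar\lambda_b\,\mathrm{Unif}(I_b),\qquad\sigma(z)=V_b\ \text{ for the shortest }I_b\text{ containing }z.$$

A uniform point of $I_b$ lies in a shorter interval of the tree with probability at most $N/J$. Since $(n+1)N/J\to0$, part a) follows.

The total size lies between $2n$ and $3n$. The set on which $I_b$ is the shortest interval has $\mu$-mass at most $\bar\lambda_b+1/J\le2\bar\lambda_b\le\lambda_b/n$. Consequently

$$\mu(\sigma\ne1)\le N/n,\qquad\int\sigma^4d\mu\le2,\qquad\int\log^2\sigma\,d\mu\le Q/n\le CQ^{-2s}.\tag{1.11}$$

This proves b) and, as $\sigma\ge1$, also A2. Lemma 1.3.1 gives A1.

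It remains to check A3. Standardization adds only a bounded constant to $\log\sigma$. For $q<Q$, a constant network suffices by (1.11).

For $q\ge Q$ we have $n\le q^C$. The function $\log\sigma$ is a step function with at most $2N\le q$ jumps. By (1.10), its values lie in $[0,\log n]$. The density of $\mu$ is at most $J^{h_0}$. Replace each step $1_{\{z\ge z_0\}}$ by $\frac12(1+\tanh K(z-z_0))$. The total $L^2(\mu)$ error is at most

$$q(\log n)J^{h_0/2}K^{-1/2}.$$

This is at most $q^{-s}$ when $K$ is a large enough fixed power of $q$. The resulting network belongs to $ANN(q,Bq^B)$ for large $B$. ♦

## 1.5 The Minimax Lower Bound

Put $r_n=\max\{n^{-\rho/(2\rho+1)},\delta_n\}$, with $\delta_n$ as in (1.6).

### 1.5.1 Theorem: Lower Bound for All Estimators

There are $B_0,c>0$, depending only on $s,\rho,a_1,a_2,r$, such that for $B\ge B_0$ and all large $n$,

$$\inf_{\hat\psi_n}\ \sup_{\mathcal M(s,\rho,B)}P\big(|\hat\psi_n-\psi|\ge c\,r_n\big)\ge\frac13 .$$

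This remains true if $m=0$ is known and the pairs $(Z_{t-1},S_t)$ are independent.

**Proof:** First take $\delta=\delta_n$, and condition each tree on the event of Lemma 1.4.3. This gives two priors on the class. By Lemmas 1.4.2 and 1.4.3, the two mixture laws of the data have total variation distance at most $0.02+o(1)$. Every test between them therefore errs with probability at least $0.49-o(1)$ under one of the priors.

The two shape parameters are $1/(a+\delta)$ and $1/a$, and they differ by at least $c\delta$. Apply the testing bound to the test that selects the value closer to $\hat\psi_n$. This proves the assertion with $\delta_n$ in place of $r_n$.

For the other term, which is the Hall–Welsh bound, take constant volatility, uniform covariates and $\delta=c'n^{-\rho/(2\rho+1)}$. For small $c'$, Lemma 1.3.1 c) makes the distance between $F_0^{\otimes(n+1)}$ and $F_1^{\otimes(n+1)}$ at most $0.02$. The same test applies. ♦

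### 1.5.2 Remark: Networks for the Variance

Diagne fits $\sigma^2$. If A3 is imposed on $\sigma^2$ in place of $\log\sigma$, the theorem holds with

$$\delta_n=(n\log^2n)^{-2s\rho/((2s+1)(\rho+1)-4/a_1)}.$$

Indeed, (1.7) and Markov's inequality allow us to add the condition $\sum_{\text{bursts}}\lambda_bV_b^4\le Cn\pi x_0^4$ to (1.10). Then $\int(\sigma^2-1)^2d\mu\le C\pi x_0^4$. The stated $\delta_n$ makes this of order $Q^{-2s}$, where again $Q=C_1n\pi L^2$. Both $Q$ and $1/\pi$ still exceed a positive power of $n$, and $\sigma^2\le n$. So the rest of Lemma 1.4.3 applies after adjusting $h_0$ and $K$.

In this version, the rate for observed innovations is unattainable when $2s\rho<\rho+1-4/a_1$. This again includes $s=1/2$.

## 1.6 Financial Application

The conditional Value-at-Risk for day $n+1$ at level $1-1/n$ is

$$VaR=m(Z_n)+\sigma(Z_n)F^{-1}(1-1/n).$$

### 1.6.1 Corollary

Let $B\ge B_0$ and let $n$ be large. For every estimator $\widehat{VaR}$, which may also use $Z_n$, some model in $\mathcal M(s,\rho,B)$ with $m=0$ satisfies

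$$P\big(|\widehat{VaR}/VaR-1|\ge c\,r_n\log n\big)\ge1/3 .$$

**Proof:** In both constructions of Theorem 1.5.1, $\sigma(Z_n)=1$ with probability tending to 1, before standardization. The Value-at-Risk is then $F_i^{-1}(1-1/n)$. In both constructions $nx_0^{-a}\ge n^c$, so these quantiles exceed $x_0$. By (1.4),

$$\log\frac{F_1^{-1}(1-1/n)}{F_0^{-1}(1-1/n)}=\frac{\delta\,\big(\log(nx_0^{-a})+O(1)\big)}{a(a+\delta)}\asymp\delta\log n.$$

The testing bounds were proved for $n+1$ observations, so they apply here. ♦

# Chapter 2. Attaining the Bound Using Neural Networks and Extreme Value Theory

## 2.1 Sequential Estimation of Mean and Volatility

We modify the two-step method in two ways. The networks are fitted with the Cauchy loss, and each return is standardized by a network chosen from earlier data only. For a location and scale $\zeta=(\theta,\tau)\in\mathbb R\times(0,\infty)$, put

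$$\ell(y,\zeta)=\log\frac{(y-\theta)^2+\tau^2}{\tau}.$$

We measure errors by the hyperbolic distance $d$, given by

$$\cosh d(\zeta,\zeta')=1+\frac{(\theta-\theta')^2+(\tau-\tau')^2}{2\tau\tau'}.\tag{2.1}$$

It satisfies

$$|\log(\tau/\tau')|\le d(\zeta,\zeta')\le|\theta-\theta'|/\tau'+|\log(\tau/\tau')|.\tag{2.2}$$

The geometry behind the next lemma is classical (see Copas [1975], Douady and Earle [1986]).

### 2.1.1 Lemma

Under A1 there is $\tau_F\in[1/(2B),1]$ with the following property. Let $m\in\mathbb R$, $\sigma>0$, $S=m+\sigma\varepsilon$ and $\zeta^*=(m,\tau_F\sigma)$. For any $\zeta$, put $d=d(\zeta,\zeta^*)$ and $W=\ell(S,\zeta)-\ell(S,\zeta^*)$. Then

$$|W|\le d,\qquad c\min(d^2,d)\le EW\le d^2/2 .$$

**Proof:** The continuous function $\tau\mapsto E[\tau^2/(\tau^2+\varepsilon^2)]$ is at most $1/2$ at $1/(2B)$, by A1. It is at least $1/2$ at 1, by Jensen's inequality. Choose $\tau_F$ where it equals $1/2$. With $\varphi=2\arctan(\varepsilon/\tau_F)$, this choice and symmetry give $E\cos\varphi=E\sin\varphi=0$.

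By affine invariance we may take $\zeta^*=(0,1)$ and $S=\tan(\varphi/2)$. Then

$$e^W=\frac{1+\theta^2+\tau^2}{2\tau}+\frac{\theta^2+\tau^2-1}{2\tau}\cos\varphi-\frac\theta\tau\sin\varphi=\cosh d+\sinh d\,\cos(\varphi-\varphi_0)$$

for a nonrandom $\varphi_0$. Put $H(x)=\log(\cosh x+\sinh x\cos(\varphi-\varphi_0))$ for $x\ge0$. We have $|H(x)|\le x$, $EH'(0)=0$ and

$$H''=1-H'^2=e^{-2H}\sin^2(\varphi-\varphi_0).$$

The upper bounds follow.

By A1 there is a constant $x_1\ge2$ with $P(x_1<|\varepsilon|\le2x_1)\ge c$. On this event both $|\sin\varphi|$ and $|\cos\varphi|$ are at least $c$. By symmetry,

$$E\sin^2(\varphi-\varphi_0)=\cos^2\varphi_0\,E\sin^2\varphi+\sin^2\varphi_0\,E\cos^2\varphi\ge c.$$

Thus $EH$ is convex and has second derivative at least $c$ on $[0,1]$. This gives the lower bound. ♦

### 2.1.2 Definition: Sequential Network Residuals

Put

$$q=\big\lceil(n/\log^2n)^{1/(2s+1)}\big\rceil,\qquad e_n=(\log^2n/n)^{2s/(2s+1)}.$$

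Let $\mathcal N$ be the set of pairs $w=(f,g)$ of networks with $q$ neurons whose weights are multiples of $n^{-B-3}$ and have absolute value at most $n^{B+1}$. Then $\log|\mathcal N|\le Cq\log n$. Clip $f$ to $[-n,n]$ and $g$ to $[-\log n,\log n]$, and put $\zeta_w=(f,e^g)$.

On day $t$, using independent randomization, draw $w_t\in\mathcal N$ with probability proportional to

$$\exp\Big\{-\eta\sum_{j<t}\ell\big(S_j,\zeta_w(Z_{j-1})\big)\Big\},\qquad\eta=c_0/\log n,$$

where $c_0$ is a small constant. Write $(\theta_t,\tau_t)=\zeta_{w_t}(Z_{t-1})$. The residual is

$$\hat\varepsilon_t=(S_t-\theta_t)/\tau_t .$$

For the analysis, let $\zeta^*(z)=(m(z),\tau_F\sigma(z))$. Let $d_t$ be the distance from $(\theta_t,\tau_t)$ to $\zeta^*(Z_{t-1})$, and put $D_t=\min(d_t^2,d_t)$. Define

$$K_n=\{z:|z|\le n,\ |m(z)|\le n,\ 1/n\le\tau_F\sigma(z)\le n\}.$$

Let $\chi_t$ be the indicator that $Z_0,\dots,Z_{t-1}$ all lie in $K_n$. By A2, $P(\chi_n=0)\le C/n$.

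The next proof is the standard argument for sequential exponential weights (see Audibert [2009]).

### 2.1.3 Lemma

Uniformly over $\mathcal M(s,\rho,B)$, for large $n$,

$$E\sum_{t\le n}\chi_tD_t\le Cne_n .$$

**Proof:** Put

$$W_t(w)=\chi_t\big[\ell(S_t,\zeta_w(Z_{t-1}))-\ell(S_t,\zeta^*(Z_{t-1}))\big],\qquad U_t=\frac1{|\mathcal N|}\sum_we^{-\eta\sum_{j\le t}W_j(w)}.$$

On $K_n$, (2.1) gives $d(\zeta_w,\zeta^*)\le C\log n$. By Lemma 2.1.1,

$$E[W_t^2\mid\mathcal F_{t-1}]\le C\log n\;E[W_t\mid\mathcal F_{t-1}].$$

Use $e^{-x}\le1-x+x^2$ for $|x|\le1$. For small $c_0$ we obtain

$$E[e^{-\eta W_t}\mid\mathcal F_{t-1}]\le1-\tfrac\eta2E[W_t\mid\mathcal F_{t-1}].$$

When $\chi_t=1$, the ratio $U_t/U_{t-1}$ is the average of $e^{-\eta W_t(w)}$ under the sampling law of $w_t$. Otherwise it equals 1. With $\log x\le x-1$ and Lemma 2.1.1, summation gives

$$E\log U_n\le-c\eta\,E\sum_t\chi_tD_t .$$

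Take the networks of A3, add $\log\tau_F$ to $g$, and round the weights to obtain $w^\circ\in\mathcal N$. On $K_n$, rounding changes each network by at most $Cn^{-2}$, and clipping does not increase the errors. By (2.2) and Lemma 2.1.1, $EW_t(w^\circ)\le C(q^{-2s}+n^{-2})$. Keeping only the term $w^\circ$ in $U_n$ gives

$$E\log U_n\ge-\log|\mathcal N|-C\eta n(q^{-2s}+n^{-2}).$$

Hence $E\sum_t\chi_tD_t\le C(q\log^2n+nq^{-2s})\le Cne_n$. ♦

## 2.2 Tail Estimation from the Residuals

Let $N_u=\#\{t\le n:|\hat\varepsilon_t|>u\}$, and put

$$k=\Big\lceil\max\big\{n^{2\rho/(2\rho+1)},\ n\,e_n^{1/(\rho+1)}\big\}\Big\rceil .$$

Let $\hat u$ be the smallest $u\in\{1,2,4,\dots\}$ with $N_u\le k$. Hill's estimator at this threshold is

$$\hat\psi_n=\frac1{\max(N_{\hat u},1)}\sum_{t\le n}\log_+\frac{|\hat\varepsilon_t|}{\hat u}.$$

### 2.2.1 Theorem: Upper Bound

Uniformly over $\mathcal M(s,\rho,B)$,

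$$\hat\psi_n-\psi=O_P\Big(n^{-\rho/(2\rho+1)}+e_n^{\rho/(\rho+1)}\Big).$$

Together with Theorem 1.5.1, for $B\ge B_0$, this determines the minimax rate up to logarithms for every $s$. It determines it up to constants for $s>(\rho+1)/(2\rho)$.

**Proof:** Days with $\chi_t=0$ occur with probability at most $C/n$, and we omit them from all sums. Call a remaining day *good* if $d_t\le1$, and *bad* otherwise. By Lemma 2.1.3, the number of bad days is $O_P(ne_n)=o_P(k)$.

Let $P_t$ and $E_t$ denote conditioning on $\mathcal F_{t-1}$ and $w_1,\dots,w_t$. Under $P_t$, the innovation $\varepsilon_t$ still has law $F$. Write

$$\hat\varepsilon_t=v_t(\varepsilon_t+h_t),\qquad v_t=\frac{\sigma(Z_{t-1})}{\tau_t},\qquad h_t=\frac{m(Z_{t-1})-\theta_t}{\sigma(Z_{t-1})}.$$

By (2.1) and (2.2),

$$|\log(\tau_Fv_t)|\le d_t,\qquad h_t^2\le2e^{d_t}(\cosh d_t-1).\tag{2.3}$$

*First step: good days.* Here $v_t\asymp1$ and $h_t^2\le CD_t$. Let $\bar F(x)=P(|\varepsilon|>x)$. For $x\ge C$, symmetry and A1 give

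$$P_t(|\hat\varepsilon_t|>x)=\frac{\bar F(x/v_t-h_t)+\bar F(x/v_t+h_t)}2=Av_t^ax^{-a}\big(1+O(x^{-a\rho}+D_tx^{-2})\big).\tag{2.4}$$

The terms linear in $h_t$ cancel. The scale error changes only the leading constant, as in the heteroscedastic extremes of Einmahl, de Haan and Zhou [2016].

*Second step: the threshold.* Put $u_*=(n/k)^{1/a}\to\infty$, and let $u\asymp u_*$ be nonrandom. On good days, the exceedance indicators minus their $P_t$-means are martingale differences. Their sum has variance $O(k)$. By (2.4) and the bound on the number of bad days,

$$c_1nu^{-a}\le N_u\le C_1nu^{-a}$$

with probability tending to 1. The constants $c_1,C_1$ do not depend on $u/u_*$.

We can therefore choose nonrandom powers of two $u_-<u_+$, both of order $u_*$, such that $N_{u_-}>k$ and $ck\le N_{u_+}\le k$ with probability tending to 1. Then $\hat u\in(u_-,u_+]$ and $N_{\hat u}\ge ck$. This interval contains a bounded number of powers of two, so it suffices to treat one nonrandom $u\asymp u_*$.

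*Final step.* Put

$$G_t=\log_+(|\hat\varepsilon_t|/u)-\psi1_{\{|\hat\varepsilon_t|>u\}}.$$

On a good day, the leading terms of (2.4) cancel in

$$E_tG_t=\int_u^\infty P_t(|\hat\varepsilon_t|>x)\frac{dx}x-\frac1aP_t(|\hat\varepsilon_t|>u).$$

Hence $|E_tG_t|\le Cu^{-a}(u^{-a\rho}+D_t)$. Also $E_tG_t^2\le Cu^{-a}$.

On a bad day, (2.3) gives $|G_t|\le C+2d_t+\log(1+|\varepsilon_t|)$, so $E_t|G_t|\le CD_t$.

Apply the martingale variance bound to the good days and Markov's inequality to the rest. With Lemma 2.1.3,

$$\sum_tG_t=O_P\big(\sqrt k+k(k/n)^\rho+ne_n\big).$$

Dividing by $N_{\hat u}\ge ck$, we obtain

$$\hat\psi_n-\psi=O_P\big(k^{-1/2}+(k/n)^\rho+ne_n/k\big).\tag{2.5}$$

The choice of $k$ gives the assertion. ♦

## Conclusion

Formula (2.5) adds one term to the usual variance and bias of a tail estimator. A fit with squared error $e_n$ may be badly wrong on about $ne_n$ days, and those days can enter the $k$ exceedances. The first chapter shows that no estimator avoids the resulting loss on $\mathcal M(s,\rho,B)$, apart from logarithms. Without an approximation rate, and over all Pareto-type innovations, consistency itself is impossible.

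Several restrictions remain.

- A logarithmic gap is left for $s\le(\rho+1)/(2\rho)$.
- The quantitative lower bound uses very irregular covariate densities. Diagne's assumptions allow them, but regular densities may permit faster rates.
- The upper bound uses symmetry and known class parameters, and we make no claim of computational efficiency.
- For networks approximating $\sigma^2$, and for Value-at-Risk, only lower bounds are proved.
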